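# Dimension-Free Learning of Monotone Local Volt/Var Controllers on Linearized and Lightly Loaded Radial AC Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much historical data is needed to learn local Volt/Var controllers. Each distributed energy resource (DER) has its own nonincreasing curve, and the curves interact through the grid. We consider independent, identically distributed scenarios and bounded Lipschitz costs, such as line losses and voltage excursions. We prove that the closed-loop cost on $K$ scenarios estimates the expected closed-loop cost within $O(\sqrt{\log K/K})$, simultaneously for all such curves. The constant depends on the cost, the total reactive capacity, and the electrical length of the network. It does not depend on the number of DERs, buses, or neurons, or on the slopes of the curves. The result holds for the linearized power flow model and, with a loading-dependent factor, for the exact AC model of a lightly loaded radial network. We then give a randomized scheme that comes, in expectation, within a normalized error $\varepsilon$ of the globally best nonincreasing curves. It evaluates $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ equilibria, whatever the number of DERs. Two examples show that the statistical rate is optimal up to the logarithm and that monotonicity cannot be replaced by global stability.

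## I. Introduction

Distribution networks are expected to host thousands of DERs, each able to set its reactive power from a measurement of its own voltage. Cavraro, Yuan, Singh, and Cortés [1] proposed to learn one nonincreasing *equilibrium function* per DER from historical data. An incremental local rule, which tolerates arbitrarily steep functions, then drives the network to the graphs of these functions.

The learned object is very large. It may contain thousands of curves, each with hundreds of parameters and no slope limit, all coupled in one feedback loop. This raises two questions. Does good closed-loop behavior on recorded scenarios carry over to new ones? Can the smallest optimality gap available to such controllers be reached from data? This paper answers both, with data requirements that do not grow when the installed capacity is spread over more DERs.

*Literature Review:* The equilibria of monotone local rules are well understood [4], and local rules can fail where coordinated ones succeed [5]. Data-driven designs try to narrow this gap in two ways. The first fits each curve to solutions of an optimal power flow (OPF) problem and imposes stability conditions [1]–[3]. The fitting error is measured at the OPF voltages, which the closed loop generally does not reproduce. The second optimizes parameterized curves in closed loop over a set of scenarios [6]–[8], possibly under chance constraints [9]. Decentralized learning of linear gains is studied in [10]. To our knowledge, the out-of-sample performance of the scenario-based designs has only been assessed numerically.

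In learning theory, the closed loop is an implicit network whose activation functions are being learned. Generalization bounds for implicit networks [11], [12] use Lipschitz constants and depend on the size of the network. The bound of [11], for example, requires a contraction and grows as the square root of the number of parameters. Size-independent bounds are known for feedforward networks with fixed Lipschitz activations [13]. None of these results covers feedback through learned functions of unbounded slope.

*Statement of Contributions:* We work with the linearized model or with the AC model of a lightly loaded radial network. The statistical statements assume independent, identically distributed scenarios and a bounded Lipschitz cost.

1. We determine the Gaussian complexity of the closed-loop equilibria of all nonincreasing curves up to a logarithmic factor (Theorem 1). In the linearized model, for every network and every data set, it is at most $\sqrt{\pi\ln(K+1)}$ times the complexity of *constant set points*.
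2. We deduce out-of-sample guarantees on losses and voltages (Theorem 2 and Corollary 1). They apply to any method that returns nonincreasing curves, including that of [1].
3. We give an additive approximation scheme for the globally optimal closed-loop design (Theorem 3). The number of equilibria it evaluates is exponential in a power of the inverse accuracy and independent of the number of DERs.

The main tool is a Gaussian maximal inequality for monotone maps. It shows that the monotonicity imposed in [1] for stability also prevents overfitting.

Section II gives the model and Section III poses the learning problem. Sections IV and V contain the statistical and algorithmic results. Section VI gives two examples on tightness, and Section VII concludes.

*Notation:* Vectors and matrices are in boldface. For a positive definite $\mathbf A$, we write $\|\mathbf y\|_{\mathbf A}^2=\mathbf y^*\mathbf A\mathbf y$. The Euclidean norm is $\|\cdot\|$. The symbols $g$ and $\mathbf g$ denote standard Gaussian scalars and vectors, independent for different indices. A map $\mathbf u$ is *antimonotone* if $(\mathbf u(\mathbf y)-\mathbf u(\mathbf y'))^\top(\mathbf y-\mathbf y')\le0$ for all $\mathbf y,\mathbf y'$ in its domain.

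## II. Grid Model and Closed-Loop Equilibria

The network has buses $0,1,\dots,N$, and the substation $0$ is held at 1 p.u. Its bus impedance matrix is $\tilde{\mathbf Z}=\tilde{\mathbf R}+\mathrm i\tilde{\mathbf X}$, with $\tilde{\mathbf R}\succeq0$ and $\tilde{\mathbf X}\succ0$. A set $\mathcal C$ of $C$ buses hosts DERs, and $\mathbf R,\mathbf X$ are the corresponding principal submatrices.

DER $n$ injects reactive power $q_n\in\mathcal B_n=[c_n-b_n,c_n+b_n]$, where $b_n>0$. These injections form $\mathbf q\in\mathcal B=\prod_n\mathcal B_n$, and $\tilde{\mathbf q}\in\mathbb R^N$ denotes $\mathbf q$ padded with zeros. A *scenario* $\xi=(\mathbf p,\mathbf q_L)$ collects the uncontrolled active and reactive injections. The voltage magnitudes are $\mathbf v(\mathbf q,\xi)$, and $\mathbf v_C$ is their restriction to $\mathcal C$. The linearized model of [1] is

$$\mathbf v(\mathbf q,\xi)=\tilde{\mathbf X}\tilde{\mathbf q}+\hat{\mathbf v}(\xi),\qquad l(\mathbf q,\xi)=(\tilde{\mathbf q}+\mathbf q_L)^\top\tilde{\mathbf R}(\tilde{\mathbf q}+\mathbf q_L)+\mathbf p^\top\tilde{\mathbf R}\mathbf p. \tag{1}$$

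Here $l$ denotes the line losses, and $\hat{\mathbf v}$ is the no-load voltage plus $\tilde{\mathbf R}\mathbf p+\tilde{\mathbf X}\mathbf q_L$.

Define

$$Q=\sum_{n\in\mathcal C}b_n,\qquad \bar x=\max_j\tilde X_{jj},\qquad \Gamma=\sum_{n\in\mathcal C}b_n\sqrt{X_{nn}},\qquad A_j=\sum_{n\in\mathcal C}\tilde X_{jn}b_n .$$

Thus $Q$ is the total reactive capacity. On a radial network without shunts, $\bar x$ is the largest reactance of a path from the substation, and $A_j$ is the largest change the DERs can make to $v_j$ from mid-range in (1). We always have $\Gamma\le Q\sqrt{\bar x}$ and $A_j\le Q\bar x$.

**Assumption 1** *(Power flow model):* There is $\eta\in[0,1)$ such that, for every scenario and all $\mathbf q,\mathbf q'\in\mathcal B$, the differences $\Delta\mathbf q=\mathbf q-\mathbf q'$ and $\Delta\mathbf v=\mathbf v_C(\mathbf q,\xi)-\mathbf v_C(\mathbf q',\xi)$ satisfy

$$\|\Delta\mathbf v-\mathbf X\Delta\mathbf q\|_{\mathbf X^{-1}}\le\eta\|\Delta\mathbf q\|_{\mathbf X}. \tag{2}$$

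We set $\chi=(1+\eta)/(1-\eta)$. Model (1), radial or meshed, has $\eta=0$ and $\chi=1$. Lemma 5 in the Appendix verifies (2) for the exact AC equations of a lightly loaded radial network.

The triangle inequality gives

$$(1-\eta)\|\Delta\mathbf q\|_{\mathbf X}\le\|\Delta\mathbf v\|_{\mathbf X^{-1}}\le(1+\eta)\|\Delta\mathbf q\|_{\mathbf X}. \tag{3}$$

Squaring (2) gives $2\Delta\mathbf v^\top\Delta\mathbf q\ge\|\Delta\mathbf v\|_{\mathbf X^{-1}}^2+(1-\eta^2)\|\Delta\mathbf q\|_{\mathbf X}^2$. Inserting each side of (3) in turn yields

$$\Delta\mathbf v^\top\Delta\mathbf q\ge(1-\eta)\|\Delta\mathbf q\|_{\mathbf X}^2,\qquad (1+\eta)\,\Delta\mathbf v^\top\Delta\mathbf q\ge\|\Delta\mathbf v\|_{\mathbf X^{-1}}^2. \tag{4}$$

A *design* $\boldsymbol\phi=(\phi_n)_{n\in\mathcal C}$ consists of continuous nonincreasing functions $\phi_n:\mathbb R\to\mathcal B_n$. Let $\Phi$ be the set of all designs, and let $\Phi_0\subset\Phi$ be the set of constant ones. An *equilibrium* is a solution of $\mathbf q=\boldsymbol\phi(\mathbf v_C(\mathbf q,\xi))$. For model (1), the first claim below is known [2], [4].

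**Lemma 1** *(Equilibria and their sensitivity):* Under Assumption 1, each design has a unique equilibrium $\mathbf q^\phi(\xi)$ in each scenario, with voltages $\mathbf v^\phi(\xi)$. For any two designs,

$$\|\mathbf q^\phi-\mathbf q^\psi\|_{\mathbf X}\le\chi\,\|\boldsymbol\phi(\mathbf v_C^\psi)-\boldsymbol\psi(\mathbf v_C^\psi)\|_{\mathbf X}. \tag{5}$$

*Proof.* Brouwer's theorem gives existence. Take an equilibrium of each design, and let $\mathbf r$ be the vector on the right of (5). Then $\Delta\mathbf q=\boldsymbol\phi(\mathbf v_C^\phi)-\boldsymbol\phi(\mathbf v_C^\psi)+\mathbf r$. Since $\boldsymbol\phi$ is antimonotone,

$$\Delta\mathbf v^\top\Delta\mathbf q\le\Delta\mathbf v^\top\mathbf r\le\|\Delta\mathbf v\|_{\mathbf X^{-1}}\|\mathbf r\|_{\mathbf X}.$$

By (4), $\|\Delta\mathbf v\|_{\mathbf X^{-1}}\le(1+\eta)\|\mathbf r\|_{\mathbf X}$, and (3) gives (5). Taking $\boldsymbol\phi=\boldsymbol\psi$ proves uniqueness. ∎

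**Remark 1** *(Reaching the equilibrium):* The local rule of [1] is

$$q_n(t+1)=q_n(t)+\alpha\big(\phi_n(v_n(t))-q_n(t)\big). \tag{6}$$

Consider two trajectories under model (1). At each step, $\mathbf X^{1/2}\Delta\mathbf q$ is multiplied by the symmetric matrix $(1-\alpha)\mathbf I+\alpha\mathbf X^{1/2}\mathbf D\mathbf X^{1/2}$, where the diagonal matrix $\mathbf D$ holds secant slopes of the curves. If each $\phi_n$ is $M_n$-Lipschitz, the eigenvalues of $\mathbf X^{1/2}\mathbf D\mathbf X^{1/2}$ lie in $[-\sum_nM_nX_{nn},0]$. Hence (6) contracts globally by the factor $1-\alpha$ whenever $0<\alpha\le1/(1+\sum_nM_nX_{nn})$. This is the spectral argument of [1] with secants in place of derivatives. For the AC model, our statements concern the equilibria only. •

## III. Overview of the Learning Problem

Let $\xi^1,\dots,\xi^K$ be independent scenarios from an unknown distribution $P$. Loads within one scenario may be arbitrarily correlated. Performance is measured by a cost $f(\mathbf q,\xi)$.

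**Assumption 2** *(Cost):* The cost takes values in $[0,F]$, and $|f(\mathbf q,\xi)-f(\mathbf q',\xi)|\le\Lambda\|\mathbf q-\mathbf q'\|_{\mathbf X}$ for all $\mathbf q,\mathbf q'\in\mathcal B$ and all scenarios.

Both ingredients of the OPF in [1] have Lipschitz constants that do not involve $N$ or $C$. For model (1) they are as follows.

- *Losses.* Suppose $l\le l_{\max}$ and $\mathbf R\preceq\rho\mathbf X$. On a radial network without shunts, $\rho$ can be taken as the largest $r/x$ ratio of a line. Then $\sqrt l$ is $\sqrt\rho$-Lipschitz, so $l$ has $\Lambda=2\sqrt{\rho\,l_{\max}}$.
- *Voltage excursions.* By Cauchy–Schwarz, each $v_j$ is $\sqrt{\bar x}$-Lipschitz. So is the worst-bus excursion $d(\mathbf q,\xi)=\max_j\operatorname{dist}(v_j,[v_{\min,j},v_{\max,j}])$.

Lemma 5 gives the corresponding AC constants.

The expected and empirical closed-loop costs are

$$J(\boldsymbol\phi)=\mathbb E\,f(\mathbf q^\phi(\xi),\xi),\qquad J_K(\boldsymbol\phi)=\frac1K\sum_{k=1}^Kf(\mathbf q^\phi(\xi^k),\xi^k).$$

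Let $J^*=\inf_\Phi J$. Then $J^*-\mathbb E\min_{\mathbf q\in\mathcal B}f(\mathbf q,\xi)$ is the smallest optimality gap of monotone local control. It need not be small, and the aim of learning is to approach it.

We assume that voltages and costs are measurable in $\xi$. By (5), suprema over $\Phi$ can be restricted to a countable subset that is dense for locally uniform convergence, so they are measurable too.

For fixed scenarios and $\mathcal F\subseteq\Phi$, define the network-wide and per-bus *Gaussian complexities*

$$G(\mathcal F)=\mathbb E\sup_{\boldsymbol\phi\in\mathcal F}\frac1K\sum_{k}\mathbf g_k^\top\mathbf X^{1/2}\mathbf q^\phi(\xi^k),\qquad G_j(\mathcal F)=\mathbb E\sup_{\boldsymbol\phi\in\mathcal F}\frac1K\sum_kg_k\,v_j^\phi(\xi^k).$$

They measure how well the closed loop can be tuned to fit pure noise. We use two standard facts.

**F1** (Sudakov–Fernique [14]). If two bounded families of vectors satisfy $\|\mathbf y'_\phi-\mathbf y'_\psi\|\le\Lambda\|\mathbf y_\phi-\mathbf y_\psi\|$ for all indices, then $\mathbb E\sup_\phi\mathbf g^\top\mathbf y'_\phi\le\Lambda\,\mathbb E\sup_\phi\mathbf g^\top\mathbf y_\phi$. The two families may have different dimensions.

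**F2** (Symmetrization and bounded differences [15]). For costs in $[0,F]$, each of $\sup_\Phi(J-J_K)$ and $\sup_\Phi(J_K-J)$ has mean at most

$$\sqrt{2\pi}\;\mathbb E\sup_{\boldsymbol\phi\in\Phi}\frac1K\sum_kg_kf(\mathbf q^\phi(\xi^k),\xi^k).$$

Each exceeds its mean by more than $F\sqrt{\ln(1/\delta)/(2K)}$ with probability at most $\delta$.

## IV. Generalization of Monotone Equilibrium Functions

If the voltages were fixed, the complexity would split into one simple term per DER. In closed loop, the input of each curve depends on all the other curves, and a steep curve turns a tiny change of input into a full swing of output. The next lemma shows that this dependence costs little when the input is chosen to maximize a Gaussian linear form. Its proof is a finite version of the change of variables for monotone shifts of a Gaussian measure, cf. [16].

**Lemma 2** *(Maximal inequality for antimonotone maps):* Let $\mathcal T\subset\mathbb R^D$ be finite, and let $\mathbf y(\mathbf g)$ be the almost surely unique maximizer of $\mathbf g^\top\mathbf y$ over $\mathcal T$. Let $\mathbf u_1,\dots,\mathbf u_M:\mathcal T\to\mathbb R^D$ be antimonotone, with $\|\mathbf u_m(\mathbf y)\|\le U$ for all $m$ and $\mathbf y$. Then

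$$\mathbb E\max_{1\le m\le M}\mathbf g^\top\mathbf u_m(\mathbf y(\mathbf g))\le U\sqrt{2\ln M}. \tag{7}$$

In particular, the left side is nonpositive when $M=1$.

*Proof.* Fix one of the maps, call it $\mathbf u$, and let $\lambda>0$. For $\mathbf y\in\mathcal T$, let $\mathcal K_{\mathbf y}$ be the open set of vectors $\mathbf g$ for which $\mathbf y$ is the unique maximizer. These sets partition $\mathbb R^D$ up to a null set.

We claim that the translates $\mathcal K_{\mathbf y}-\lambda\mathbf u(\mathbf y)$ are pairwise disjoint. Otherwise, there are $\mathbf y\ne\mathbf y'$, $\mathbf g\in\mathcal K_{\mathbf y}$, and $\mathbf g'\in\mathcal K_{\mathbf y'}$ with $\mathbf g-\mathbf g'=\lambda(\mathbf u(\mathbf y)-\mathbf u(\mathbf y'))$. This gives the contradiction

$$0<(\mathbf g-\mathbf g')^\top(\mathbf y-\mathbf y')=\lambda(\mathbf u(\mathbf y)-\mathbf u(\mathbf y'))^\top(\mathbf y-\mathbf y')\le0.$$

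The Gaussian measures of the translates therefore add up to at most one. Writing $\varphi$ for the standard Gaussian density,

$$1\ge\sum_{\mathbf y\in\mathcal T}\int_{\mathcal K_{\mathbf y}}\varphi(\mathbf g-\lambda\mathbf u(\mathbf y))\,d\mathbf g=\mathbb E\exp\Big(\lambda\mathbf g^\top\mathbf u(\mathbf y(\mathbf g))-\tfrac{\lambda^2}2\|\mathbf u(\mathbf y(\mathbf g))\|^2\Big).$$

Hence $\mathbb E\exp(\lambda\mathbf g^\top\mathbf u(\mathbf y(\mathbf g)))\le e^{\lambda^2U^2/2}$. Sum this over the $M$ maps and apply Jensen's inequality. The left side of (7) is then at most $(\ln M)/\lambda+\lambda U^2/2$. Taking the infimum over $\lambda>0$ completes the proof. ∎

The next lemma reduces all nonincreasing curves to $K+1$ antimonotone maps. For $\mathbf t\in\mathbb R^K$ and $0\le m\le K$, let $\mathbf s_m(\mathbf t)$ equal $+1$ at the $m$ smallest entries of $\mathbf t$ and $-1$ elsewhere. Ties are broken by index.

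**Lemma 3** *(Rank maps):* Each $\mathbf s_m$ is antimonotone. Moreover, for every design, every $n\in\mathcal C$, and all $\mathbf t,\mathbf z\in\mathbb R^K$,

$$\sum_kz_k\phi_n(t_k)\le c_n\sum_kz_k+b_n\max_{0\le m\le K}\mathbf z^\top\mathbf s_m(\mathbf t). \tag{8}$$

*Proof.* The vector $\mathbf s_m(\mathbf t)$ minimizes $\mathbf s^\top\mathbf t$ among sign vectors with exactly $m$ positive entries. Hence $(\mathbf s_m(\mathbf t)-\mathbf s_m(\mathbf t'))^\top\mathbf t\le0$. Adding the same inequality with $\mathbf t$ and $\mathbf t'$ exchanged proves the first claim.

After sorting $\mathbf t$ increasingly, the numbers $(\phi_n(t_k)-c_n)/b_n$ form a nonincreasing sequence in $[-1,1]$. Every such sequence is a convex combination of the sequences $(1,\dots,1,-1,\dots,-1)$. This gives (8). ∎

We can now prove the main result.

**Theorem 1** *(Closed-loop complexity of monotone curves):* Let $\xi^1,\dots,\xi^K$ be arbitrary scenarios.

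(i) Under Assumption 1,

$$\Gamma\sqrt{\frac2{\pi K}}=G(\Phi_0)\le G(\Phi)\le\chi\,\Gamma\sqrt{\frac{2\ln(K+1)}K}.$$

(ii) Under model (1) on a radial network without shunts, every bus $j$ satisfies

$$A_j\sqrt{\frac2{\pi K}}=G_j(\Phi_0)\le G_j(\Phi)\le A_j\sqrt{\frac{2\ln(K+1)}K}.$$

*Proof.* For constant designs, each supremum is that of a linear form over the box $\mathcal B$. The equalities then follow from $\mathbb E|g|=\sqrt{2/\pi}$, using in (ii) that $\tilde{\mathbf X}$ has nonnegative entries. By monotone convergence, it suffices to prove the upper bounds for a finite family $\mathcal F\subset\Phi$. Put $\tau=\sqrt{2K\ln(K+1)}$.

(i) For each design, stack the $K$ scenarios into the vectors

$$\mathbf y=\big(\mathbf X^{-1/2}\mathbf v_C^\phi(\xi^k)\big)_{k=1}^K,\qquad \mathbf a=\big(\mathbf X^{1/2}\mathbf q^\phi(\xi^k)\big)_{k=1}^K .$$

Let $\mathcal T$ be the set of vectors $\mathbf y$ produced by $\mathcal F$. By (3), $\mathbf a$ is a function $\mathbf a(\mathbf y)$ on $\mathcal T$ with Lipschitz constant $1/(1-\eta)$. By (4), the map $\mathbf y\mapsto\mathbf y-(1+\eta)\mathbf a(\mathbf y)$ is antimonotone. Applying F1 and then Lemma 2 with $M=1$,

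$$K\,G(\mathcal F)\le\frac1{1-\eta}\,\mathbb E\,\mathbf g^\top\mathbf y(\mathbf g)\le\chi\,\mathbb E\,\mathbf g^\top\mathbf a(\mathbf y(\mathbf g)). \tag{9}$$

Let $\mathbf x_n$ be the $n$-th column of $\mathbf X^{1/2}$. The voltages of DER $n$ in the $K$ scenarios form the vector $\mathbf t_n(\mathbf y)=(\mathbf x_n^\top\mathbf y_k)_k$. Define

$$\mathbf u_{n,m}(\mathbf y)=\big([\mathbf s_m(\mathbf t_n(\mathbf y))]_k\,\mathbf x_n\big)_{k=1}^K .$$

This vector has norm $\sqrt{KX_{nn}}$. The map $\mathbf u_{n,m}$ is antimonotone because, with $\mathbf t=\mathbf t_n(\mathbf y)$ and $\mathbf t'=\mathbf t_n(\mathbf y')$,

$$(\mathbf u_{n,m}(\mathbf y)-\mathbf u_{n,m}(\mathbf y'))^\top(\mathbf y-\mathbf y')=(\mathbf s_m(\mathbf t)-\mathbf s_m(\mathbf t'))^\top(\mathbf t-\mathbf t')\le0 .$$

If $\boldsymbol\phi$ is a design producing $\mathbf y$, the equilibrium equations and (8) give

$$\mathbf g^\top\mathbf a(\mathbf y)=\sum_n\sum_k(\mathbf g_k^\top\mathbf x_n)\,\phi_n(\mathbf x_n^\top\mathbf y_k)\le\sum_nc_n\sum_k\mathbf g_k^\top\mathbf x_n+\sum_nb_n\max_m\mathbf g^\top\mathbf u_{n,m}(\mathbf y).$$

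Set $\mathbf y=\mathbf y(\mathbf g)$ and take expectations. The first sum has mean zero. For each $n$, Lemma 2 bounds the mean of the maximum by $\tau\sqrt{X_{nn}}$. With (9), we obtain $K\,G(\mathcal F)\le\chi\Gamma\tau$.

(ii) We show that the per-bus complexities satisfy Kirchhoff's law as an inequality. The matrix $\mathbf L=\tilde{\mathbf X}^{-1}$ is the grounded Laplacian with line weights $1/x_e$, so $L_{ji}\le0$ for $i\ne j$. Let $\mathbf y_j^\phi\in\mathbb R^K$ collect the equilibrium voltages of bus $j$ in the $K$ scenarios. Let $\hat{\mathbf y}_j$ and $\mathbf q_j^\phi$ collect the corresponding values of $\hat v_j$ and $\tilde q_j$. Set $b_j=c_j=0$ for $j\notin\mathcal C$. Model (1) reads

$$\sum_iL_{ji}(\mathbf y_i^\phi-\hat{\mathbf y}_i)=\mathbf q_j^\phi. \tag{10}$$

Define $h_i(\mathbf g)=\max_{\mathcal F}\mathbf g^\top\mathbf y_i^\phi$. Fix $j$, and let $\boldsymbol\phi$ attain $h_j(\mathbf g)$. For $i\ne j$ we have $L_{ji}h_i(\mathbf g)\le L_{ji}\mathbf g^\top\mathbf y_i^\phi$, and for $i=j$ we have equality. Hence (10) and (8) give

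$$\sum_iL_{ji}\big(h_i(\mathbf g)-\mathbf g^\top\hat{\mathbf y}_i\big)\le\mathbf g^\top\mathbf q_j^\phi\le c_j\sum_kg_k+b_j\max_m\mathbf g^\top\mathbf s_m(\mathbf y_j^\phi).$$

Here $\mathbf y_j^\phi$ maximizes $\mathbf g^\top\mathbf y$ over the finite set of voltage vectors of bus $j$, so Lemma 2 applies. Taking expectations gives

$$K\sum_iL_{ji}\,G_i(\mathcal F)\le b_j\tau\qquad\text{for every }j.$$

Multiplying by the entrywise nonnegative matrix $\tilde{\mathbf X}$ yields $K\,G_j(\mathcal F)\le A_j\tau$. ∎

**Theorem 2** *(Uniform out-of-sample guarantee):* Let Assumptions 1 and 2 hold, and let the scenarios be independent samples from $P$. With probability at least $1-\delta$, all designs $\boldsymbol\phi\in\Phi$ satisfy

$$|J(\boldsymbol\phi)-J_K(\boldsymbol\phi)|\le2\chi\Lambda\Gamma\sqrt{\frac{\pi\ln(K+1)}K}+F\sqrt{\frac{\ln(2/\delta)}{2K}}. \tag{11}$$

The first term on the right also bounds $\mathbb E\sup_\Phi(J-J_K)$.

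In the setting of Theorem 1(ii), suppose that $f=\sum_jf_j(v_j,\xi)$ with $f_j$ being $\lambda_j$-Lipschitz in $v_j$. Then $\chi\Lambda\Gamma$ can be replaced by $\sum_j\lambda_jA_j$.

*Proof.* Condition on the scenarios. By Assumption 2, the vector of the $K$ closed-loop costs is a $\Lambda$-Lipschitz function of the stacked vector $(\mathbf X^{1/2}\mathbf q^\phi(\xi^k))_k$. By F1, the expected supremum in F2 is at most $\Lambda G(\Phi)$. Theorem 1(i) and F2, used with $\delta/2$ for each sign, give the claims.

For a separable cost, bound the supremum of the sum by the sum of the suprema. Then apply F1 and Theorem 1(ii) to each bus. ∎

The OPF in [1] minimizes losses subject to hard voltage limits. Theorem 2 gives the following guarantee for that formulation.

**Corollary 1** *(Losses under voltage constraints):* Consider model (1) or the AC model of Lemma 5, with $l\le l_{\max}$ and independent samples from $P$. Fix $\gamma>0$. Let $E_l$ be the right side of (11) for $f=l$. Let $E_v$ be its value for $\Lambda=(1+\eta)\sqrt{\bar x}/\gamma$ and $F=1$. With probability at least $1-2\delta$, both statements below hold.

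(a) Every design that respects the voltage limits on all $K$ scenarios satisfies $P\{d(\mathbf q^\phi(\xi),\xi)\ge\gamma\}\le E_v$.

(b) Suppose a design minimizes the empirical losses among those in (a), up to $\varepsilon$. Then its expected losses are at most $l^*+2E_l+\varepsilon$. Here $l^*$ is the infimum of the expected losses over designs that respect the limits $P$-almost surely.

*Proof.* For (a), apply (11) to $f=\min\{1,d/\gamma\}$. For (b), we may assume $l^*<\infty$. Take a sequence of almost surely feasible designs whose expected losses tend to $l^*$. With probability one, all of them are feasible on the sample. Compare the chosen design with each of them, applying (11) to both. ∎

**Remark 2** *(Size of the bound):* Suppose the DERs of a linearized radial feeder can move each voltage by at most $A_j=0.05$ p.u., and let $K=10^5$. For the bus-averaged absolute voltage deviation, the first term of the bound is below $0.002$ p.u. This value is the same for five DERs and for a million, and for every neural architecture that produces nonincreasing curves within the capacity limits. •

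**Remark 3** *(Time correlation):* Suppose the data consist of $K$ independent, identically distributed days, each with a fixed number of arbitrarily dependent scenarios. Let the cost be the daily average of $f$. Then (11) holds unchanged, since the supremum of an average is at most the average of the suprema and Theorem 1 applies to each time slot. •

## V. A Learning Scheme to Reach Near-Optimal Equilibrium Functions

By Theorem 2, it suffices to minimize $J_K$. This problem is nonconvex in general, and a grid search over the curves is exponential in $C$. We construct a list of candidates whose length does not depend on $C$.

Assume that the DER voltages lie in a known interval $[\underline v,\underline v+V]$, with $V>0$, for all $\mathbf q\in\mathcal B$ and all scenarios. Given $\varepsilon\in(0,1)$, set

$$h=\tfrac12(1-\eta)\varepsilon^2\bar xQ,\qquad H=\lceil V/h\rceil+2,\qquad T=\Big\lceil\frac{\pi\chi^2\ln H}{\varepsilon^2}\Big\rceil,\qquad\nu=\sqrt{\frac{2\ln H}T}.$$

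Let $\sigma(t)$ equal $1$ for $t\le0$, $\cos\pi t$ on $[0,1]$, and $-1$ for $t\ge1$. For $1\le i\le H$, put $\theta_i=\underline v+(i-2)h$ and $\sigma_i(v)=\sigma((v-\theta_i)/h)$. Let $\Psi\subset\Phi$ consist of the single-hidden-layer networks

$$\psi_n(v)=c_n+b_n\sum_{i=1}^Hw_{n,i}\,\sigma_i(v),\qquad w_{n,i}\ge0,\quad\sum_iw_{n,i}=1. \tag{12}$$

These functions are differentiable and nonincreasing, and take values in $\mathcal B_n$. They thus meet all three requirements of [1].

**Lemma 4** *(Slope-free approximation):* Under Assumption 1, for each $\boldsymbol\phi\in\Phi$ there is $\boldsymbol\psi\in\Psi$ such that $\|\mathbf q^\phi(\xi)-\mathbf q^\psi(\xi)\|_{\mathbf X}\le\varepsilon Q\sqrt{\bar x}$ in every scenario.

*Proof.* Fix $n$. Let $t_1=1$, $t_{H+1}=-1$, and $t_i=(\phi_n(\theta_i)-c_n)/b_n$ for $2\le i\le H$. The weights $w_{n,i}=(t_i-t_{i+1})/2$ are admissible, and they give $\psi_n(\theta_i)=\phi_n(\theta_i)$ for $2\le i\le H$.

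Let $v=v_n^\phi$ and $v'=v_n^\psi$. Then $v'\in[\theta_i,\theta_{i+1}]$ for some $2\le i<H$, so $\psi_n(v')\in[\phi_n(\theta_{i+1}),\phi_n(\theta_i)]$. If $|v-v'|>h$, monotonicity gives $(v-v')(\phi_n(v)-\psi_n(v'))\le0$. Otherwise, this product is at most $2hb_n$. Summing over $n$ and using (4), we get $(1-\eta)\|\Delta\mathbf q\|_{\mathbf X}^2\le2hQ$, which is the claim. ∎

In the scheme below, every DER runs the exponential weights method [17], and all DERs share one bit of feedback per round. We then enumerate the bits. The idea of enumerating the feedback of an online learner comes from [18].

**Algorithm 1.**

1. Draw independent indices $k_1,\dots,k_T$, uniform on $\{1,\dots,K\}$. Independently, draw $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_T\sim N(\mathbf 0,\mathbf X)$.
2. For each string $\boldsymbol\beta\in\{-1,1\}^T$, start from the weights $w^1_{n,i}=1/H$. For $t=1,\dots,T$, let $\boldsymbol\psi^t$ be the design with weights $w^t$, and compute its equilibrium voltages $\mathbf v^t$ in scenario $\xi^{k_t}$. Then update and normalize the weights of each DER by
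$$w^{t+1}_{n,i}\propto w^t_{n,i}\exp(\nu\,e^t_{n,i}),\qquad e^t_{n,i}=\beta_t\frac{\zeta_{t,n}}{\sqrt{X_{nn}}}\,\sigma_i(v_n^t).$$
3. Among all designs $\boldsymbol\psi^t$ generated, return one, $\hat{\boldsymbol\psi}$, with the smallest $J_K$.

**Theorem 3** *(Global near-optimality):* Let Assumptions 1 and 2 and the voltage range assumption hold. Let the scenarios be independent samples from $P$, with $K/\ln(K+1)\ge4\pi\chi^2/\varepsilon^2$. Then Algorithm 1 needs fewer than $K2^T$ exact evaluations of an equilibrium and its cost, and

$$\mathbb E\,J(\hat{\boldsymbol\psi})\le J^*+3\varepsilon\Lambda Q\sqrt{\bar x}. \tag{13}$$

Under model (1), rule (6) with $\alpha=\varepsilon^2/8$ converges globally for every design generated, with contraction factor $1-\alpha$.

*Proof.* The design $\boldsymbol\psi^t$ depends on only $t-1$ signs, so there are at most $2^T-1$ candidates. Each is evaluated on $K$ scenarios.

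Condition on the data and fix $\boldsymbol\psi^*\in\Psi$, with weights $w^*$. Consider the particular string defined recursively by

$$\mathbf r_t=\boldsymbol\psi^*(\mathbf v_C^t)-\boldsymbol\psi^t(\mathbf v_C^t),\qquad\beta_t=\operatorname{sign}(\boldsymbol\zeta_t^\top\mathbf r_t),$$

with $\operatorname{sign}0=1$. The algorithm does not know this string, but it enumerates it.

Since $|e^t_{n,i}|\le|\zeta_{t,n}|/\sqrt{X_{nn}}$, Hoeffding's lemma gives

$$\ln\sum_iw^t_{n,i}\exp(\nu e^t_{n,i})\le\nu\sum_iw^t_{n,i}e^t_{n,i}+\frac{\nu^2\zeta_{t,n}^2}{2X_{nn}}.$$

Summed over $t$, the left side telescopes to $\ln\big(H^{-1}\sum_i\exp(\nu\sum_te^t_{n,i})\big)$. This is at least $\nu\max_i\sum_te^t_{n,i}-\ln H$. Therefore

$$\sum_t\sum_i(w^*_{n,i}-w^t_{n,i})\,e^t_{n,i}\le\frac{\ln H}\nu+\frac\nu2\sum_t\frac{\zeta_{t,n}^2}{X_{nn}}.$$

Multiply by $b_n\sqrt{X_{nn}}$ and sum over $n$. The left side becomes $\sum_t|\boldsymbol\zeta_t^\top\mathbf r_t|$, and the right side has mean $\Gamma\sqrt{2T\ln H}$. The vector $\mathbf r_t$ is independent of $\boldsymbol\zeta_t$, so $\mathbb E|\boldsymbol\zeta_t^\top\mathbf r_t|=\sqrt{2/\pi}\,\mathbb E\|\mathbf r_t\|_{\mathbf X}$. It follows that

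$$\frac1T\sum_t\mathbb E\|\mathbf r_t\|_{\mathbf X}\le\Gamma\sqrt{\frac{\pi\ln H}T}\le\frac{\varepsilon\Gamma}\chi. \tag{14}$$

The design $\boldsymbol\psi^t$ is independent of $k_t$. Hence $\mathbb E J_K(\boldsymbol\psi^t)-J_K(\boldsymbol\psi^*)$ is the expected difference between the costs of the two designs in scenario $\xi^{k_t}$. By Assumption 2 and (5), it is at most $\Lambda\chi\,\mathbb E\|\mathbf r_t\|_{\mathbf X}$. The output has empirical cost no larger than that of any $\boldsymbol\psi^t$, so (14) gives $\mathbb E J_K(\hat{\boldsymbol\psi})\le J_K(\boldsymbol\psi^*)+\varepsilon\Lambda\Gamma$.

Since $\boldsymbol\psi^*$ was arbitrary, Lemma 4 yields, still conditionally on the data,

$$\mathbb E J_K(\hat{\boldsymbol\psi})\le\inf_\Phi J_K+2\varepsilon\Lambda Q\sqrt{\bar x}.$$

Now average over the data. We have $\mathbb E\inf_\Phi J_K\le J^*$. By Theorem 2 and the choice of $K$, $\mathbb E\sup_\Phi(J-J_K)\le\varepsilon\Lambda\Gamma$. This proves (13).

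Finally, each curve in (12) is $(\pi b_n/h)$-Lipschitz. For $\eta=0$, this gives $\sum_nM_nX_{nn}\le2\pi/\varepsilon^2$. Remark 1 applies because $\varepsilon^2+2\pi<8$. ∎

**Remark 4** *(Cost of the scheme):* For fixed $\eta$ and $V/(\bar xQ)$, both $K$ and $T$ can be taken as $O(\varepsilon^{-2}\log(2/\varepsilon))$. The number of DERs affects only the work per equilibrium and per weight update. We do not claim that the enumeration is practical for small $\varepsilon$. When a faster heuristic is used, Theorem 2 still certifies the out-of-sample cost of its output. •

## VI. Examples on Tightness

Both examples use model (1), without shunts, with all lines of impedance $x+\mathrm ix$ and all $c_n=0$.

**Proposition 1** *(The rate is optimal up to the logarithm):* There are a three-bus feeder and a cost satisfying Assumption 2 with the following property. For every $K$ and every learning method, some distribution $P$ gives $\mathbb EJ(\hat{\boldsymbol\phi})-J^*\ge\Lambda\Gamma/(8\sqrt K)$.

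*Proof.* We use the classical two-point argument. Take the path $0$–$1$–$2$, with one DER at bus 1 and $b_1=b$. In the scenarios $\xi_\pm$, let $p_2=-p_1=\pm b$ and $\mathbf q_L=\mathbf 0$. Then $v_1=1+xq$ in both, so any design has the same equilibrium $q$ in both. Let $f=|v_2-1|=x(b\pm q)$, for which $\Lambda\Gamma=xb$.

Let $a=1/(8\sqrt K)$. For $s=\pm1$, let $P_s$ give $\xi_+$ probability $1/2+sa$. The excess cost under $P_s$ is $2ax(b+sq)$. The Kullback–Leibler divergence between the two sample laws is

$$2Ka\ln\frac{1+2a}{1-2a}\le11Ka^2=\frac{11}{64}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. The means of the learned $q\in[-b,b]$ under the two laws therefore differ by at most $b$. Averaged over $s$, the expected excess cost is at least $axb$. ∎

**Proposition 2** *(Stability cannot replace monotonicity):* For every $m\ge2$, there are a radial network with $m+1$ DERs, $Q=2b$, and $\bar x=2x$, and a distribution $P$, with the following property. For every sample of size $K\le m/2$, there are Lipschitz curves within the capacity limits such that:

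- all curves but one are nonincreasing;
- rule (6) with $\alpha=1/3$ is a global contraction;
- the cost $f=|v_1-1|$ has $J_K=0$ and $J\ge xb/2$.

*Proof.* Connect bus 1 to the substation and attach $m$ leaves to bus 1. Bus 1 has capacity $b$ and each leaf has capacity $b/m$. In scenario $i$, leaf $i$ injects active power $3b$, bus 1 absorbs it, and there are no other loads. Thus $\hat v$ equals $1+3xb$ at leaf $i$ and $1$ elsewhere. Let $P$ be uniform on these $m$ scenarios.

Set $t_i=0$ if scenario $i$ occurs in the sample, and $t_i=1$ otherwise. Let the curve of leaf $i$ be $0$ for $v\le1$, equal $-t_ib/m$ for $v\ge1+xb$, and be linear in between. Let the curve of bus 1 be $(1-1/m)(v-1)/x$, clipped to $[-b,b]$.

In scenario $i$, let leaf $i$ inject $-t_ib/m$, let bus 1 inject $-(1-1/m)t_ib$, and let the other leaves inject nothing. Then bus 1 and the other leaves have voltage $1-t_ixb$, while leaf $i$ has voltage at least $1+xb$. So this is an equilibrium, and its cost is $t_ixb$. At least half of the $t_i$ equal one, which gives the stated values of $J_K$ and $J$.

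It remains to check contraction, which also gives uniqueness of the equilibrium. The secant slope of bus 1 lies in $[0,(1-1/m)/x]$, and $X_{11}=x$. Each leaf $n$ has slope in $[-1/(mx),0]$ and $X_{nn}=2x$. The eigenvalues of $\mathbf X^{1/2}\mathbf D\mathbf X^{1/2}$ therefore lie in $[-2,1-1/m]$. For $\alpha=1/3$, the iteration matrix of Remark 1 has its spectrum in $[0,1-1/(3m)]$. ∎

A single increasing curve can thus make the data needed for a uniform guarantee grow linearly with the number of DERs, even though the loop remains globally stable.

## VII. Conclusions

We have shown that, in Gaussian complexity, arbitrary monotone local feedback exceeds constant set points by at most a factor $\chi\sqrt{\pi\ln(K+1)}$. For independent scenarios and bounded Lipschitz costs, on linearized networks and lightly loaded radial AC networks, this gives closed-loop guarantees that do not depend on the number of DERs or on the slopes of their curves. In the same setting, the smallest optimality gap of the class can be approached with numbers of scenarios and equilibrium evaluations that are also independent of the number of DERs.

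We do not know whether the factor $\sqrt{\ln(K+1)}$ is necessary. Other open directions are weaker loading conditions for the AC model and equilibrium functions that also use measurements from neighboring buses.

## Appendix

The fixed-point formulation below follows [19].

**Lemma 5** *(Exact AC power flow):* Consider a radial network without shunts, with line impedances $z_e=r_e+\mathrm ix_e$, $r_e\ge0$, $x_e>0$. Let $\kappa=\max_e|z_e|/x_e$. Suppose the complex injections satisfy $\|\mathbf s\|_1\le S$ for all $\mathbf q\in\mathcal B$ and all scenarios, where

$$\kappa^2\bar xS\le1/12 .$$

Then the AC equations have a unique solution in the neighborhood of the flat profile specified in the proof. This solution satisfies Assumption 1 with $\eta=11\kappa^2\bar xS$. With respect to $\|\cdot\|_{\mathbf X}$, each voltage magnitude is $(1+\eta)\sqrt{\bar x}$-Lipschitz in $\mathbf q$. If the AC losses are at most $l_{\max}$, they are $2\kappa\sqrt{l_{\max}}$-Lipschitz.

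*Proof.* Products and quotients of vectors are entrywise, and a bar over a vector denotes conjugation. Write $\|\cdot\|_V=\|\cdot\|_{\tilde{\mathbf X}^{-1}}$ and $\|\cdot\|_I=\|\cdot\|_{\tilde{\mathbf X}}$, which are dual norms. With $w_0=0$,

$$\|\mathbf w\|_V^2=\sum_{e=(i,j)}\frac{|w_i-w_j|^2}{x_e},\qquad\|\mathbf j\|_I^2=\sum_ex_e|I_e|^2,$$

where $I_e$ is the sum of the entries of $\mathbf j$ downstream of $e$. Consequently,

$$\|\tilde{\mathbf Z}\mathbf j\|_V\le\kappa\|\mathbf j\|_I,\qquad\|\mathbf w\|_\infty\le\sqrt{\bar x}\|\mathbf w\|_V,\qquad\|\mathbf j\|_I\le\sqrt{\bar x}\|\mathbf j\|_1. \tag{15}$$

The product rule on each line also gives

$$\|\mathbf w\mathbf w'\|_V\le\|\mathbf w\|_\infty\|\mathbf w'\|_V+\|\mathbf w'\|_\infty\|\mathbf w\|_V\le2\sqrt{\bar x}\|\mathbf w\|_V\|\mathbf w'\|_V. \tag{16}$$

*Existence.* Put $\omega=\kappa\bar xS\le1/12$, $a=2.4\,\omega$, and $a'=1.25\,\omega$. Write the voltage phasors as $\mathbf u=\mathbf 1+\mathbf w$. The AC equations are

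$$\mathbf w=\mathcal P(\mathbf w):=\tilde{\mathbf Z}\,\frac{\bar{\mathbf s}}{\mathbf 1+\bar{\mathbf w}} .$$

On the ball $2\sqrt{\bar x}\|\mathbf w\|_V\le a$, every $|u_j|$ is at least $0.9$. By (15), $2\sqrt{\bar x}\|\mathcal P(\mathbf w)\|_V\le2\omega/0.9<a$ there, and $\mathcal P$ has Lipschitz constant at most $\omega/0.81\le a'<1$ in $\|\cdot\|_V$. So $\mathcal P$ has a unique fixed point in the ball. By the implicit function theorem, it depends smoothly on $\mathbf q$.

*Sensitivity.* Differentiate along a direction $\dot{\mathbf q}$, padded with zeros. Writing $\mathcal P'$ for the real-linear derivative of $\mathcal P$,

$$\dot{\mathbf w}=(\mathbf I-\mathcal P')^{-1}\tilde{\mathbf Z}\,\frac{-\mathrm i\dot{\mathbf q}}{\bar{\mathbf u}},\qquad\dot{\mathbf v}=\Re\Big(\frac{\bar{\mathbf u}}{|\mathbf u|}\,\dot{\mathbf w}\Big). \tag{17}$$

By (16) and duality, multiplication by $\mathbf w$ or $\bar{\mathbf w}$ has operator norm at most $a$ in both norms. Expand $1/\bar{\mathbf u}$ and $\bar{\mathbf u}/|\mathbf u|=(\mathbf 1+\bar{\mathbf w})^{1/2}(\mathbf 1+\mathbf w)^{-1/2}$ in power series. Both series are majorized by that of $(1-a)^{-1}$. Each of these multipliers therefore differs from the identity by at most $(1-a)^{-1}-1$. Likewise, $(\mathbf I-\mathcal P')^{-1}$ differs from the identity by at most $(1-a')^{-1}-1$.

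Replacing these three operators by the identity in (17) gives $\Re(-\mathrm i\tilde{\mathbf Z}\dot{\mathbf q})=\tilde{\mathbf X}\dot{\mathbf q}$. Since $(1-a)^2(1-a')\ge0.57$,

$$\|\dot{\mathbf v}-\tilde{\mathbf X}\dot{\mathbf q}\|_V\le\kappa\Big(\frac1{(1-a)^2(1-a')}-1\Big)\|\dot{\mathbf q}\|_I\le\kappa\,\frac{2a+a'}{0.57}\|\dot{\mathbf q}\|_I\le11\kappa\omega\|\dot{\mathbf q}\|_I .$$

Padding with zeros maps $\|\cdot\|_{\mathbf X}$ isometrically into $\|\cdot\|_I$. By duality, restriction to $\mathcal C$ is nonexpansive from $\|\cdot\|_V$ to $\|\cdot\|_{\mathbf X^{-1}}$. Integrating along a segment in $\mathcal B$ proves (2). The same estimate and (15) give $\|\dot{\mathbf v}\|_\infty\le(1+\eta)\sqrt{\bar x}\|\dot{\mathbf q}\|_I$.

*Losses.* The AC losses are $l=\sum_{e=(i,j)}r_e|w_i-w_j|^2/|z_e|^2$. Since $r_ex_e\le|z_e|^2/2$, the quantity $\sqrt l$ is a seminorm of $\mathbf w$ bounded by $\|\mathbf w\|_V/\sqrt2$. By (17), $\|\dot{\mathbf w}\|_V\le1.4\,\kappa\|\dot{\mathbf q}\|_I$. Hence $\sqrt l$ is $\kappa$-Lipschitz in $\mathbf q$, and the last claim follows. ∎
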